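# BITS AND IMAGES: LIMITS OF COVARIANCE SUMMARIES FOR CORESETS IN A PLANTED GAUSSIAN TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coreset Covariance Jitter (CCJ) stores a few covariance statistics next to a coreset so that the student can use low-variance features. We determine, up to constants, how much any such summary can achieve in the planted Gaussian task behind CCJ. We take the eigenbasis to be unknown and the eigenvalues to be $j^{-\alpha}$, with $\alpha>1$ and $\alpha\ne3/2$. The two features occupy the top $K$ and the next $K$ directions. With $N$ images and a $B$-bit summary, the squared predictivity needed to use the low-variance feature exceeds that of the high-variance feature by a factor of order

$$\left(\frac{K}{\min\{K,\,N+\sqrt B\}}\right)^{\min\{\alpha-1,\ 1/2\}}.$$

This holds for large $K$ and $2\le n\le K$ images per class, above a minimum budget set by the number of classes and the freedom of the selector. For $\alpha>3/2$ we also require $B\ge\max\{N^2,nK\}$. The lower bound allows arbitrary selection rules and learners, and a linear classifier attains it. For $\alpha<3/2$, $B$ bits are therefore worth about $\sqrt B$ unlabelled images.

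## 1 INTRODUCTION

Models trained on few images per class (IPC) favour features that lie along high-variance directions. Anonymous (2027), which we call the source paper, explains this for linearised networks on a planted task. It proposes a remedy, CCJ, which stores one variance per element of a fixed cosine basis and uses these variances to add noise during training. Class statistics for a small quadratic discriminant (QDA) are stored as well.

This leaves open how far the idea can go. A better summary, selector or learner might remove the preference altogether at the same cost. CCJ also has two resources: the stored numbers, and the prior knowledge that cosines nearly diagonalise natural images. We isolate the value of the stored numbers by treating the eigenbasis as unknown.

**Contributions.**

1. For Gaussian backgrounds with any spectrum and a random eigenbasis, we bound how strongly any combination of selector, summary and learner can respond to a planted feature (Proposition 1).
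2. For power-law spectra and the budgets of Assumption 2, we match this bound with a linear classifier (Theorem 1). The best summary changes shape at $\alpha=3/2$.
3. In that regime we show that the preference for high variance is informational. Unless $N+\sqrt B$ is of order $K$, there are learnable tasks on which every accurate method follows the less predictive feature (Corollary 1).

## 2 RELATED WORK

Hermann et al. (2024) separate the availability of a feature from its predictivity. The source paper is the closest work to ours. It computes the resulting switching threshold for linearised networks and shows, under squared loss, that the threshold falls with IPC. Both papers study particular learners. Minimax results for anisotropic Gaussian mixtures (Minsker et al., 2021; Huang & Gu, 2025) cover all learners, but have no stored summary or selection.

Several memory lower bounds are related. Sketching a general positive semidefinite quadratic form takes quadratically many bits (Andoni et al., 2016). So does finding a separator of a given dataset in one pass (Dagan et al., 2019). The recent paper arXiv:2612.08755 bounds the memory of an encoded preconditioner for regression, also through a random eigenbasis. In these results the output is a sketch, a vector or a preconditioner. Our learner keeps its images exactly and may apply any function to the test point.

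We borrow several tools. Random projection as a way to exploit covariance appears in Lopes et al. (2011), and as a way to save memory in Dagan et al. (2019). Sending a sample by rejection from a shared list is due to Harsha et al. (2010), among others. We handle selection by a union bound, as in sample compression (Littlestone & Warmuth, 1986), and the summary by concentration on the rotation group (Gromov & Milman, 1983). The main new step is to apply this concentration at every scale of the spectrum and link the scales together.

## 3 THEORY

We make two claims, both under Assumptions 1 and 2 below. Proofs of the propositions are in Appendix A.

**Claim 1 (Limit on any summary)** *Each subspace has a critical predictivity below which no selector, summary or learner can use a feature planted there.*

**Claim 2 (Relationship between bits and images)** *A linear classifier reaches this limit up to a constant. For $\alpha<3/2$ and fixed IPC, the limit depends on the two budgets only through $N+\sqrt B$.*

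We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants hidden in $\lesssim$ and $\asymp$ depend at most on $\alpha$.

### 3.1 Planted Task

Backgrounds in $\mathbb R^D$ have covariance $\Sigma=P\Lambda P^\top$, where $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_D>0)$. Let $hi$ and $lo$ be disjoint sets of $K$ indices. For $q\in\{hi,lo\}$, let $\Pi_q$ project onto the coordinates in $q$. Each class $c\in[C]$, where $C\ge2$, has features

$$d_c^q=\rho_q\,P\Lambda^{1/2}\nu_q^c .$$

The class vectors $\nu^c_q$ are independent uniform unit vectors supported on $q$, and $\rho_q$ is the predictivity. An image of class $c$ is a fresh background plus $d_c^{hi}+d_c^{lo}$. This is the task of the source paper, where $\rho_{hi}=l$ and $\rho_{lo}=tl$.

**Assumption 1 (Unknown eigenbasis)** *The backgrounds are $\mathcal N(0,\Sigma)$, the spectrum $\Lambda$ is known, and $P$ is a uniformly random orthogonal matrix.*

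A *scheme* consists of three arbitrary measurable maps, which may share a random seed.

- The **summary** maps $P$ to a string $M$ of $B$ bits.
- The **selector** sees $P$, the class vectors and a labelled pool. It keeps $n$ images per class, in pool order, and may attach class-specific statistics. The indices and statistics together come from a fixed list of at most $e^\beta$ outcomes.
- The **learner** receives $M$, the outcome, the kept images and $N-Cn\ge0$ further unplanted backgrounds. It returns logits $f:\mathbb R^D\to\mathbb R^C$.

A random coreset has $\beta=0$. Unrestricted selection from $n_0$ images per class, with $B'$ class-specific bits, has $\beta=C\ln\binom{n_0}{n}+B'\ln2$. CCJ with QDA is a scheme for any selector and student network, provided its pooled variances take their population values.

### 3.2 Critical Predictivity

Let $x_{ab}=x_0+d_a^{hi}+d_b^{lo}$, where $x_0$ is a new background. A scheme is *accurate* if $\Pr[f_a(x_{aa})>f_b(x_{aa})]\ge0.9$ for all $a\ne b$. For fixed $a\ne b$, its *response* to the low-variance feature is

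$$\Delta_{lo}=\Pr[f_a(x_{aa})>f_b(x_{aa})]-\Pr[f_a(x_{ab})>f_b(x_{ab})].$$

The response $\Delta_{hi}$ has $x_{ba}$ in place of $x_{ab}$. Probabilities are over all the randomness.

The *critical predictivity* $\rho_q^\star$ is the infimum of the values $\rho_q$ at which some scheme is accurate when feature $q$ is planted alone. The ratio

$$t_\circ=\rho_{lo}^\star/\rho_{hi}^\star$$

is a counterpart of the source paper's threshold $t_\star$ that does not refer to any model.

Our first result holds for every spectrum. For an integer $m$, put

$$g_m=\frac1m\sum_{j\in q,\ j>m}\lambda_j+\max_{j\in q,\ j>m}\lambda_j ,$$

with $g_m=0$ when $m\ge\max q$.

**Proposition 1 (response of any scheme)** *Under Assumption 1, let $p=\beta+2\le K$. For integers $8\max\{N,p\}\le m_0<\dots<m_L=\max q$, define*

$$\mathcal A=\sqrt{|q\cap[m_0]|}+\sqrt{m_0}\,\frac{g_{m_0}}{\lambda_{m_0}}+\sum_{i=1}^L\frac{g_{m_{i-1}}}{\lambda_{m_i}}\sqrt{\frac B{m_i}+C+p}.$$

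*Then, whatever the strength of the other feature, every scheme satisfies*

$$|\Delta_q|\lesssim\rho_q\sqrt{\frac pK}+\frac{\rho_q^2\sqrt n}{K}\left(\sqrt p+\mathcal A\right).\tag{1}$$

*Eq. 1 also holds with $\mathcal A$ replaced by $\sqrt K$, for every $N$. The constants are absolute.*

The term $B/m_i$ can be read as the number of directions that $B$ bits can describe within the top $m_i$ eigendirections.

### 3.3 Preferences under a Power Law

Define the effective budget $\bar N=\min\{K,N+\sqrt B\}$.

**Assumption 2 (Power-law regime)** *(a) $\lambda_j=j^{-\alpha}$ with $\alpha>1$ and $\alpha\neq3/2$. (b) $D\ge2K$, $hi=[K]$ and $lo=[2K]\setminus[K]$, with $K$ larger than a constant depending on $\alpha$. (c) $2\le n\le K$ and $\bar N^2\ge K(C+\beta+\beta^2/n)$. (d) If $\alpha>3/2$, then $B\ge\max\{N^2,nK\}$.*

For fixed $C$, $n$, $N$ and $\beta$ and large $K$, parts (c) and (d) hold once $B$ exceeds a constant multiple of $K$. Put

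$$r_{hi}=\frac{K}{\sqrt{n\bar N}},\qquad r_{lo}=r_{hi}\left(\frac K{\bar N}\right)^{\min\{\alpha-1,\,1/2\}}.$$

**Theorem 1 (critical predictivities)** *Under Assumptions 1 and 2, the following hold for $q\in\{hi,lo\}$, whatever the strength of the other feature.*

*(a) Every scheme has $|\Delta_q|\lesssim\rho_q/\sqrt{r_q}$.*

*(b) If $\rho_q^2/r_q$ exceeds a constant depending on $\alpha$, then some scheme with a random coreset and affine logits is accurate.*

*Consequently,*

$$(\rho_q^\star)^2\asymp r_q,\qquad t_\circ^2\asymp(K/\bar N)^{\min\{\alpha-1,\,1/2\}}.\tag{2}$$

Parts (a) and (b) are Claims 1 and 2. They imply Eq. 2 because an accurate scheme has $\Delta_q\ge0.8$ when feature $q$ is planted alone. We prove (a) here and (b) in Section 4.

**Proof of Claim 1.** Assumption 2(c) gives $p\le\bar N^2/K\le\bar N$. It also gives

$$K/r_q\ge\bar N\sqrt{n/K}\ge\sqrt{4+\beta^2}\gtrsim p.$$

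So the first term of Eq. 1 is $O(\rho_q/\sqrt{r_q})$, and $\sqrt{np}/K\le1/r_q$. As $|\Delta_q|\le1$, it remains to show that $\sqrt n\,\mathcal A/K\lesssim1/r_q$.

If $\bar N\ge K/16$, this follows from the version with $\mathcal A=\sqrt K$. Otherwise $\bar N=N+\sqrt B$, and we take $m_0=\lceil8\bar N\rceil$ and $m_i=\min\{2m_{i-1},\max q\}$. Since $m_i\le2K$, we have $B/m_i+C+p\le5\bar N^2/m_i$.

For $q=hi$ we have $g_m\lesssim\lambda_m$, so

$$\mathcal A\lesssim\sum_{i\ge0}\bar N m_i^{-1/2}\lesssim\sqrt{\bar N}.$$

For $q=lo$ the set $q\cap[m_0]$ is empty and $g_m\lesssim K^{1-\alpha}/m$, so

$$\mathcal A\lesssim\bar NK^{1-\alpha}\sum_{i\ge0}m_i^{\alpha-3/2}\lesssim\sqrt{\bar N}\,(\bar N/K)^{\min\{\alpha-1,\,1/2\}}.$$

The first scale dominates this sum when $\alpha<3/2$, and the last when $\alpha>3/2$. □

Applying (a) to one feature and (b) to the other gives a statement about conflicts.

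**Corollary 1 (forced preference)** *Under Assumptions 1 and 2 there is a constant $\kappa=\kappa(\alpha)$ with the following property. Let $\{q,q'\}=\{hi,lo\}$, and suppose $\rho_q^2\ge\kappa r_q$ and $\rho_{q'}^2\le r_{q'}/\kappa$. Then accurate schemes exist. On a conflict input, each of them ranks the class of feature $q$ above the class of feature $q'$ with probability at least $0.8$.*

Thus, whenever $t$ is below a small constant times $t_\circ$, there is a scale $l$ at which the task is learnable and every accurate scheme follows the high-variance feature. Above a large constant times $t_\circ$, the same holds for the low-variance feature.

## 4 METHOD

We classify by the nearest class mean after a linear map. Given a matrix $U$ with $D$ rows and the coreset class means $\hat\mu_c$, let

$$f_c(x)=\hat\mu_c^\top UU^\top x-\tfrac12|U^\top\hat\mu_c|^2 .\tag{3}$$

The matrix $U$ should damp the top $m$ eigendirections. We can obtain it from either budget.

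### 4.1 Directions from Bits

Let $\Lambda'=\mathrm{diag}(\min\{\lambda_j,\lambda_m\})$. We want $U$ to have $k$ independent columns with law $\mathcal N(0,P\Lambda'\Lambda^{-1}P^\top)$. The density of this law relative to a standard Gaussian matrix is at most

$$\prod_{j\le m}(\lambda_j/\lambda_m)^{k/2}=(m^m/m!)^{\alpha k/2}\le e^{\alpha mk/2}.$$

The seed supplies $2^B$ standard Gaussian matrices. The summary runs rejection sampling on them and stores the first accepted index. If $B\ge\alpha mk+3$, it fails with probability at most $e^{-8}$, and otherwise $U$ has exactly the desired law. The cost does not depend on $D$.

### 4.2 Directions from Images

Orthonormal within-class contrasts, together with the unplanted backgrounds, give $N-C$ independent $\mathcal N(0,\Sigma)$ vectors. Given $P$, these are independent of the class means and class vectors. We let $U$ project onto the orthogonal complement of $2m$ of them.

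**Proposition 2 (accuracy of the construction)** *Assume Gaussian backgrounds and Assumption 2(a,b). There are constants $k_0$ and $\kappa_0$, depending on $\alpha$, such that the following holds for $k_0\le k\le m\le K/4$. Suppose that $B\ge\alpha mk+3$, or that $k=m$ and $N-C\ge2m$. Then Eq. 3 is accurate, for every $P$ and every strength of the other feature, whenever*

$$\rho_q^2\ge\kappa_0Kw_q\left(\frac1k+\frac1{\sqrt{nk}}\right),\qquad w_{hi}=1,\quad w_{lo}=(K/m)^{\alpha-1}.\tag{4}$$

**Proof of Claim 2.** Let $\varepsilon=1/(8\alpha k_0)$. We have $\bar N\ge\max\{n,\sqrt K\}$, so $\bar N$ is large.

First take $k=m=\lfloor\varepsilon\bar N\rfloor$. If $N\ge\sqrt B$, then $N-C\ge N/2\ge\bar N/4\ge2m$. Otherwise $B\ge\bar N^2/4\ge\alpha m^2+3$. In both cases Proposition 2 applies, and the right side of Eq. 4 is of order $Kw_q/\sqrt{n\bar N}$. This is of order $r_q$, except when $q=lo$ and $\alpha>3/2$.

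In that case take $m=\lfloor\varepsilon K\rfloor$ and $k=\max\{k_0,\lfloor\varepsilon\bar N^2/K\rfloor\}\le m$. Then $\alpha mk\le\bar N^2/8$. Assumption 2(d) gives $B\ge\bar N^2/4$, so the summary fits. It also gives $\bar N^2\ge nK$, so $k\asymp\bar N^2/K\ge n$. The right side of Eq. 4 is of order $K/\sqrt{nk}\asymp r_{lo}$. □

For slow decay the bits are best spent on about $\sqrt B$ directions, each damped along the top $\sqrt B$ eigendirections. For fast decay they are best spent on about $B/K$ directions, each damped along a constant fraction of the high-variance subspace.

## 5 RESULTS FOR CCJ AND THE KERNEL THRESHOLD

### 5.1 The Threshold without a Summary

Evaluate the formula in Proposition 6 of the source paper with availabilities $\zeta_j=j^{-\alpha}$, no ridge, and $N=Cn\le K$. Its effective ridge is of order $N^{-\alpha}$, so its recovered fractions are of order $N/K$ and $(N/K)^\alpha$. This gives $t_\star^2\asymp(K/N)^{\alpha-1}$.

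For $\alpha<3/2$, $B=\beta=0$ and $N\ge\sqrt{CK}$, Eq. 2 gives the same order for $t_\circ^2$. In this range the kernel formula describes a limit that no change of architecture, loss or augmentation can remove.

### 5.2 Summaries of the Size of CCJ

CCJ stores $D$ floats. Fix $C$, $n$, $N$, the pool size and the QDA rank, and let $K\to\infty$ with $D=O(K)$. Unused bits can be added to meet Assumption 2, so Theorem 1 applies with $\bar N\asymp\sqrt K$. Every scheme of this size then needs $\rho_{lo}^2$ of order at least

$$K^{\min\{(2\alpha+1)/4,\ 1\}}$$

to use the low-variance feature. Section 4.1 attains this order with $O(K)$ bits.

A learner that knows $P$ needs only $\rho_{lo}^2$ of order $\sqrt K$, by Lemma 4 below with $A=\Pi_{lo}$. Reaching that level through a summary takes order $K^2$ bits. In this model, knowing the basis is therefore worth polynomially more than any choice of $D$ stored floats.

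As a rough guide to the relevant exponent, Table 21 of the source paper assigns a share $0.092$ of the CIFAR-100 variance to atoms 11–20 and $0.039$ to atoms 161–320. This corresponds to $\alpha\approx1.3$.

## 6 CONCLUSION AND LIMITATIONS

In the planted task with an unknown eigenbasis and a power-law spectrum, stored covariance statistics can greatly reduce the preference for high-variance features. Under Assumption 2, Eq. 2 gives the best possible reduction up to constants.

The results concern Gaussian backgrounds and pairwise accuracy, and they do not bound accuracy on natural images. The threshold $t_\circ$ is measured at the edge of learnability. It does not constrain a learner when both features are far above their critical levels. We leave open the sharp rates for $\alpha\le1$, for $\alpha=3/2$, and for budgets outside Assumption 2. The encoder of Section 4.1 takes exponential time.

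## A PROOFS OF THE PROPOSITIONS

We use three standard facts. Here $G$ is a standard Gaussian matrix and $G^\dagger$ is its pseudoinverse.

**(F1)** If $G$ has $k$ columns, $A$ is fixed and $p\ge1$, then $\big\|\,\|AG\|\,\big\|_p\lesssim\|A\|_F+\sqrt{k+p}\,\|A\|$ (Halko et al., 2011, Propositions 10.1 and 10.3).

**(F2)** If $G$ is $m\times N$ with $m\ge N+4$, then $\Pr\big[\|G^\dagger\|\ge u\,e\sqrt m/(m-N+1)\big]\le u^{-(m-N)}$ for $u\ge1$ (ibid., Proposition 10.4).

**(F3)** Let $d\ge3$, and let $F$ be $1$-Lipschitz on the unit sphere of $\mathbb R^d$, or on $SO(d)$ with the Frobenius metric. Under the uniform measure, $F$ deviates by more than $u$ from its mean, or from its median, with probability at most $c_1e^{-c_2du^2}$, for absolute constants $c_1,c_2>0$ (Meckes, 2019, Chapter 5).

### A.1 Removing the Class Vector

The first lemma says that a function of a noisy copy of a class vector can correlate with that vector only by correlating with the noise.

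**Lemma 1** *Let $\nu$ be a uniform unit vector and $\zeta$ an independent standard Gaussian vector in $\mathbb R^K$. Let $y=\gamma\nu+\zeta$, and let $h=h(y)$ satisfy $|h|\le1$. For $2\le p\le K$,*

$$\big\|(\nu-\gamma\zeta/K)^\top h\big\|_p\lesssim\sqrt{p(K+\gamma^2)}/K .$$

*Proof.* Write $\chi=\nu-\gamma\zeta/K$ and $R^2=K+\gamma^2$. By (F1), $\big\||\chi|\big\|_{2p}\lesssim R/\sqrt K$. We split $\chi$ into its components orthogonal and parallel to $y$.

The law of $(\chi,y)$ is invariant under a common orthogonal map. Given $y$ and the length of the orthogonal component, the direction of that component is therefore uniform in $y^\perp$. By (F3) it contributes $O(\sqrt{p/K}\cdot R/\sqrt K)$. For $K\le3$ this bound is trivial.

For the parallel component, we have

$$\chi^\top y=\gamma(1-|\zeta|^2/K)+(1-\gamma^2/K)\,\nu^\top\zeta .$$

Since $\big\||\zeta|^2-K\big\|_p\lesssim\sqrt{pK}$, this has $L^p$ norm $O(\sqrt pR^2/K)$. On the event $|y|\ge R/2$, the parallel component thus contributes $O(\sqrt pR/K)$.

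Given $\nu$, the length $|y|$ is $1$-Lipschitz in $\zeta$ and has second moment $R^2$. So the complementary event has probability at most $e^{-cK}$. By Cauchy–Schwarz it contributes at most $\big\||\chi|\big\|_{2p}e^{-cK/2p}\lesssim\sqrt pR/K$. □

### A.2 Reduction to a Bilinear Form

Fix the seed and write $\rho=\rho_q$. For each outcome $\sigma$, run the learner with that outcome, whether or not the selector would choose it. Let $\Delta^\sigma$ be the resulting response, with probabilities taken over the test background only. Since $p\ge\beta$,

$$|\Delta_q|\le\mathbb E\max_\sigma|\Delta^\sigma|\le e\max_\sigma\|\Delta^\sigma\|_p .\tag{5}$$

From now on $\sigma$ is fixed, so the $N$ training backgrounds are independent given $P$.

Write each image as $P\Lambda^{1/2}$ times its whitened coordinates. Let $\theta_0$ be the whitened shift of $x_{aa}$, and put $\theta_s=\theta_0+s\rho(\nu_q^b-\nu_q^a)$ for $s\in[0,1]$. Give the test point whitened coordinates $\theta_s+(z'+z)/\sqrt2$, where $z$ and $z'$ are independent standard Gaussian vectors.

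Collect the whitened training images and the column $\sqrt2\theta_s+z'$ into a $D\times(N+1)$ matrix $\Theta+Z$. Here $Z$ is standard Gaussian, and $\Theta$ is a function of the class vectors with rank at most $2C$. The indicator that $f_a>f_b$ at the test point has the form

$$\phi=\phi_{M(P)}\big(P\Lambda^{1/2}(\Theta+Z),\ P\Lambda^{1/2}z\big),$$

where $\phi_1,\dots,\phi_{2^B}$ are fixed $\{0,1\}$-valued functions.

Put $h=\mathbb E_z[\phi z]$, so that $|h|\le1$. Differentiating the Gaussian density of $z$ along the path $\theta_s$ gives

$$\Delta^\sigma=\sqrt2\,\rho\int_0^1\mathbb E_{z'}\big[(\nu_q^a-\nu_q^b)^\top h\big]\,ds.\tag{6}$$

Fix $s$ and let $\nu$ be $\nu_q^a$ or $\nu_q^b$. It enters $\Theta$ through a single term $\gamma\nu v^\top$, where $v\in\mathbb R^{N+1}$ is a fixed unit vector and $\gamma\le\rho\sqrt{n+2}$. Let $\zeta=Zv$. Condition on $P$, the other class vectors and $Z-\Pi_q\zeta v^\top$. Then $h$ is a function of $\gamma\nu+\Pi_q\zeta$, and Lemma 1 gives

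$$\|\nu^\top h\|_p\lesssim\sqrt{\frac pK}+\frac{\rho\sqrt n}K\Big(\sqrt p+\|\zeta^\top\Pi_qh\|_p\Big).\tag{7}$$

It remains to bound the last norm, which we do for each fixed $\Theta$. Complete $v$ to an orthogonal matrix $[v,V']$ and put $W=\Lambda^{1/2}ZV'$. The matrix $W$ is $D\times N$, and $P$, $\zeta$ and $W$ are independent. For symmetric $S$, define

$$\mathcal L(S)=\zeta^\top\tilde Sh,\qquad\tilde S=\Lambda^{-1/2}S\Lambda^{-1/2}.$$

Then $\zeta^\top\Pi_qh=\mathcal L(\Gamma)$ with $\Gamma=\Lambda\Pi_q$. If $S$ depends only on $W$, then (F1) gives, conditionally on $W$,

$$\|\mathcal L(S)\|_p\lesssim\|\tilde S\|_F+\sqrt p\,\|\tilde S\|.\tag{8}$$

### A.3 The Bound at One Scale

Let $\Pi_m$ project onto the first $m$ coordinates.

**Lemma 2** *Fix $\Theta$ and $W$, and let $8\max\{N,p\}\le m\le D$. Suppose that $S=\Pi_mS\Pi_m$ is symmetric, $\operatorname{tr}S=0$ and $W^\top SW=0$. Then*

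$$\|\mathcal L(S)\|_p\lesssim\frac{\|S\|}{\lambda_m}\sqrt{\frac Bm+C+p}.$$

*Proof.* **Isotropic part.** Realise the two noise vectors as

$$\Lambda^{1/2}\zeta=\sqrt{\lambda_m}\,\xi+\eta,\qquad\Lambda^{1/2}z=\sqrt{\lambda_m}\,\xi'+\eta',$$

where $\xi,\xi'\sim\mathcal N(0,\Pi_m)$ and $\eta,\eta'\sim\mathcal N(0,\Lambda-\lambda_m\Pi_m)$ are independent. Gaussian conditioning gives $\mathbb E[\xi\mid\zeta]=\sqrt{\lambda_m}\Pi_m\Lambda^{-1/2}\zeta$, and likewise for $\xi'$ given $z$. Since $\phi$ is a function of $(P,\zeta,z)$,

$$\lambda_m\mathcal L(S)=\mathbb E\big[\phi\,\xi^\top S\xi'\mid P,\zeta\big].$$

Fix $\eta$ and $\eta'$, and set $h_i(P,\xi)=\mathbb E_{\xi'}[\phi_i\,\xi']$, so that $|h_i|\le1$. By Jensen's inequality it suffices to bound $\|\xi^\top Sh_{M(P)}(P,\xi)\|_p$ uniformly in $\eta$ and $\eta'$.

**Symmetry.** Let $V\subset\mathbb R^m$ be spanned by the images under $\Pi_m$ of $\eta$, $\eta'$ and the columns of $W$ and $\Lambda^{1/2}\Theta$. Then $\dim V\le N+2C+2\le m/2$. Let $V^\perp$ be its complement in $\mathbb R^m$. Let $O$ be uniform in $SO(V^\perp)$, extended by the identity to $\mathbb R^D$.

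The map $O$ fixes $\eta$, $\eta'$, $W$ and $\Lambda^{1/2}\Theta$. Changing variables in $\xi'$ therefore gives

$$h_i(PO,O^\top\xi)=O^\top h_i(P,\xi).$$

Also, $(PO,O^\top\xi)$ has the same law as $(P,\xi)$. Hence

$$\mathbb E\big|\xi^\top Sh_{M(P)}\big|^p\le\mathbb E_P\mathbb E_O\max_iF_i(O)^p,\qquad F_i(O)=\big(\mathbb E_\xi|\xi^\top OSO^\top h_i(P,\xi)|^p\big)^{1/p}.\tag{9}$$

We now fix $P$.

**One string.** Let $S_V$ be the compression of $S$ to $V$. Since $\operatorname{tr}S=0$,

$$\bar S:=\mathbb E_O[OSO^\top]=S_V-\frac{\operatorname{tr}S_V}{\dim V^\perp}\,\Pi_{V^\perp}.$$

The bilinear form $S$ vanishes on the column span of $\Pi_mW$, which has codimension at most $2C+2$ in $V$. So $S_V$ has rank at most $4C+4$. As $\dim V^\perp\ge m/2\ge C$, we get $\|\bar S\|_F\lesssim\sqrt C\|S\|$. Also $\|\bar S\|\le\|S\|$.

For fixed $\xi$, the function $O\mapsto\xi^\top OSO^\top h_i(P,\xi)$ is $2\|S\||\xi|$-Lipschitz, and its mean is at most $|\bar S\xi|$ in absolute value. Fubini's theorem, (F3) and (F1) give

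$$\|F_i\|_p\lesssim\big\||\bar S\xi|\big\|_p+\|S\|\sqrt{p/m}\,\big\||\xi|\big\|_p\lesssim\|S\|\sqrt{C+p}.$$

**All strings.** By the triangle inequality and (F1),

$$|F_i(O)-F_i(O')|\le\big\||(OSO^\top-O'SO'^\top)\xi|\big\|_p\lesssim\|S\|\big(\|O-O'\|_F+\sqrt p\big).$$

The set $\{F_i\le2\|F_i\|_p\}$ has probability at least $3/4$. Let $d_i(O)$ be the Frobenius distance to this set. The last two displays give

$$F_i\lesssim\|S\|\big(\sqrt{C+p}+d_i\big).$$

Each $d_i$ is $1$-Lipschitz with median zero. By (F3) and a union bound over the $2^B$ strings, $\|\max_id_i\|_p\lesssim\sqrt{(B+p)/m}$. Substituting into Eq. 9 proves the lemma. □

### A.4 Moving between Scales

We next replace the part of $\Gamma$ beyond scale $m$ by a matrix supported on the first $m$ coordinates. The replacement preserves the trace and the quadratic form on $W$, so that Lemma 2 applies to differences. Write $\Gamma_{>m}=\Gamma-\Pi_m\Gamma$.

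**Lemma 3** *For $8\max\{N,p\}\le m\le D$ there is a symmetric matrix $T_m=\Pi_mT_m\Pi_m$, depending only on $W$, such that*

$$\operatorname{tr}T_m=\operatorname{tr}\Gamma_{>m},\qquad W^\top T_mW=W^\top\Gamma_{>m}W,\qquad\big\|\,\|T_m\|\,\big\|_p\lesssim g_m .$$

*Proof.* The matrix $W_m=\Pi_mW$ has rank $N$ almost surely, and $W_m^\dagger W=I$. The projection $J=\Pi_m-W_mW_m^\dagger$ has rank $m-N$ and satisfies $JW=0$. Set

$$R_m=(W_m^\dagger)^\top(W^\top\Gamma_{>m}W)W_m^\dagger,\qquad T_m=R_m+\frac{\operatorname{tr}\Gamma_{>m}-\operatorname{tr}R_m}{m-N}\,J .$$

Both identities follow. Since $R_m$ has rank at most $N$, we have $\|T_m\|\lesssim g_m+\|R_m\|$.

Now $\|R_m\|\le\|W^\top\Gamma_{>m}W\|\,\|W_m^\dagger\|^2$. The two factors involve disjoint rows of $W$, so they are independent. By (F1), the first has $L^p$ norm at most a constant times

$$\operatorname{tr}(\Gamma_{>m}\Lambda)+(N+p)\|\Gamma_{>m}\Lambda\|\le m\lambda_mg_m .$$

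The second is at most $\|G^\dagger\|^2/\lambda_m$ for a standard Gaussian $m\times N$ matrix $G$. Since $2p\le(m-N)/2$, (F2) bounds its $L^p$ norm by $O(1/(m\lambda_m))$. □

### A.5 Proof of Proposition 1

Let $S_m=\Pi_m\Gamma+T_m$. Every $S_m$ satisfies $\operatorname{tr}S_m=\operatorname{tr}\Gamma$ and $W^\top S_mW=W^\top\Gamma W$, and $S_{m_L}=\Gamma$. Therefore

$$\mathcal L(\Gamma)=\mathcal L(S_{m_0})+\sum_{i=1}^L\mathcal L(S_{m_i}-S_{m_{i-1}}).$$

By Eq. 8 and Lemma 3, the first term has $L^p$ norm at most a constant times

$$\sqrt{|q\cap[m_0]|}+\sqrt p+\sqrt{m_0}\,g_{m_0}/\lambda_{m_0}.$$

The $i$-th difference meets the hypotheses of Lemma 2 at scale $m_i$. Its operator norm is at most $g_{m_{i-1}}+\|T_{m_{i-1}}\|+\|T_{m_i}\|$. This has $L^p$ norm $O(g_{m_{i-1}})$, because $g_m$ is non-increasing.

Apply Lemma 2 conditionally on $W$, take $L^p$ norms over $W$, and sum. We obtain

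$$\|\zeta^\top\Pi_qh\|_p\lesssim\sqrt p+\mathcal A .$$

Applying Eq. 8 directly to $\Gamma$ gives the alternative bound $O(\sqrt K)$. Eqs. 5–7 now give Eq. 1. □

### A.6 Proof of Proposition 2

Fix $P$. Put $A=\Lambda^{1/2}P^\top UU^\top P\Lambda^{1/2}$, $A_q=\Pi_qA\Pi_q$ and $\tau=\operatorname{tr}A_q$. In both constructions $A$ is independent of the class vectors, the class means and the test point.

**Lemma 4** *Given $A$ with $\tau>0$, the classifier of Eq. 3 satisfies*

$$\Pr[f_a(x_{aa})\le f_b(x_{aa})]\le\frac{32\|A_q\|}{\tau}+\frac{16K\|A\|}{\rho_q^2\tau}+\frac{48K^2\|A\|_F^2}{n\rho_q^4\tau^2}.$$

*Proof.* Let $\delta$ be the whitened difference of the true means of classes $a$ and $b$, and let $Y=\delta^\top A\delta$. Condition on all class vectors except $\nu_q^a$. Then $\mathbb EY\ge\rho_q^2\tau/K$. The Poincaré inequality on the sphere gives

$$\operatorname{Var}Y\le\frac{4\rho_q^2}{K-1}\mathbb E|\Pi_qA\delta|^2\le\frac{4\rho_q^2\|A_q\|}{K-1}\,\mathbb EY .$$

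By Chebyshev's inequality, $Y\ge\rho_q^2\tau/(2K)$ except with probability $32\|A_q\|/\tau$.

The margin equals $(\delta+\xi)^\top A(\delta/2+\eta)$, where $\xi\sim\mathcal N(0,\frac2nI)$ and $\eta\sim\mathcal N(0,(1+\frac1{2n})I)$ are independent. Given $\delta$, its mean is $Y/2$ and its variance is at most $2\|A\|Y+3\|A\|_F^2/n$. A second use of Chebyshev's inequality gives the other two terms. □

We show that in both constructions, with probability at least $0.95$,

$$\|A_q\|\lesssim\tau/k,\qquad\|A\|\lesssim w_q\tau/k,\qquad\|A\|_F\lesssim w_q\tau/\sqrt k.\tag{10}$$

Lemma 4 and Eq. 4 then bound the error by $0.05+O(1/k_0+1/\kappa_0)$. This is at most $0.1$ for large $k_0$ and $\kappa_0$.

**Directions from bits.** When sampling succeeds, $A=\Lambda'^{1/2}GG^\top\Lambda'^{1/2}$ for a standard Gaussian $D\times k$ matrix $G$. Let $s_q=\operatorname{tr}(\Pi_q\Lambda')$. The power law gives

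$$\operatorname{tr}\Lambda'\lesssim m\lambda_m,\qquad s_q\gtrsim m\lambda_m/w_q,\qquad k\|\Pi_q\Lambda'\|\lesssim s_q .$$

The trace $\tau$ has mean $ks_q$ and variance at most $2ks_q^2$. So $\tau\ge ks_q/2$ except with probability $8/k$, which is at most $0.01$ for large $k_0$. By (F1) and Markov's inequality, $\|A\|\lesssim m\lambda_m$ and $\|A_q\|\lesssim s_q$ with probability $0.98$. Finally, $\|A\|_F\le\sqrt k\|A\|$ because $A$ has rank at most $k$. This proves Eq. 10.

**Directions from images.** Here $k=m$ and $A=\Lambda^{1/2}(I-Q)\Lambda^{1/2}$, where $Q$ projects onto the range of $\Lambda^{1/2}G$ and $G$ is a standard Gaussian $D\times2m$ matrix. Theorems 10.5 and 10.6 of Halko et al. (2011), with target rank and oversampling both equal to $m$, give

$$\mathbb E\sqrt{\operatorname{tr}A}\lesssim\Big(\sum_{j>m}\lambda_j\Big)^{1/2},\qquad\mathbb E\sqrt{\|A\|}\lesssim\sqrt{\lambda_m}+\Big(\frac1m\sum_{j>m}\lambda_j\Big)^{1/2}.$$

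So with probability $0.98$ we have $\operatorname{tr}A\lesssim m\lambda_m$ and $\|A\|\lesssim\lambda_m$. On this event $\|A\|_F\lesssim\sqrt m\lambda_m$.

Next, $\tau=\sum_{j\in q}\lambda_j(1-Q_{jj})$, where $0\le Q_{jj}\le1$ and $\operatorname{tr}Q=2m\le K/2$. For $q=hi$, the first $4m$ indices give $\tau\ge2m\lambda_{4m}$, and $\|A_q\|\le\|A\|$. For $q=lo$, we have $\tau\ge K\lambda_{2K}/2$ and $\|A_q\|\le\lambda_K$. Eq. 10 follows in both cases. □
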